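# The Transfer of Diversity Degradation: A Sharp Bound and an Exploration Threshold for Smooth Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Kempe and Munos observed that outcome-based reinforcement learning (RL) eventually solves fewer training questions than sampling from its base model. They attributed this to a transfer of diversity degradation from solved to unsolved questions. We determine the worst-case size of this effect for sampled, unregularized policy gradient with smooth, possibly nonlinear policies.

Suppose the Gram matrix of the gradients of the questions' success log-odds stays uniformly positive definite, with condition number at most $\kappa$. With suitably decreasing step sizes, GRPO almost surely loses at most a fraction
$$\Big(\frac{\kappa-1}{\kappa+1}\Big)^2$$
of the training set in the limit, from any base model with full support. The constant is sharp: a tabular model with one shared temperature approaches it, even with centered UCB-style bonuses.

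Batch exploration can remove the loss. If the answer-level Jacobian has uniformly full rank and the repetition penalty exceeds an explicit threshold, then, for a range of polynomially decreasing step sizes, training converges and no question loses any answer. For mean-centered advantages the threshold is exact, and just above it every question reaches accuracy close to one. These limits do not depend on the number of reasoning traces.

## 1 Introduction

Large language models are often trained to reason with a reward that checks only the final answer. Song, Kempe and Munos (2025) view this training as a sampling process and count the questions that have been answered correctly at least once. RL leads at first, but repeated sampling from the base model overtakes it. An unsolved question produces no reward gradient, so the damage must come from updates on other questions. They call this the *transfer of diversity degradation* and propose historical and batch exploration bonuses on final answers.

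Their theory concerns a single bandit, so it leaves two questions open. How much of a training set can this transfer destroy? Can exploration over answers prevent it? Tabular convergence theorems do not apply, since the effect requires shared parameters. Examples of permanent loss are known (Section 5), but examples do not bound its extent.

**Our contributions.** We study sampled on-policy updates without a KL term, for policies whose log-probabilities have bounded first and second derivatives.

1. **An upper bound on the loss** (Theorem 1). Suppose the questions always admit a common ascent direction, with a uniform margin, and the step sizes decrease suitably. Then the number of lost questions is at most $(\iota/b)^2$ times the number learned. Here $\iota$ measures negative interference, and $b$ is the number of wrong samples needed to trigger an update.
2. **A matching lower bound** (Theorems 2 and 3). One shared temperature suffices to approach the bound. On this instance, centered bonuses that vanish with the visit count do not help.
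3. **A threshold for batch exploration** (Theorem 4). Under an answer-level rank condition and step sizes $\eta t^{-\alpha}$ with $2/3<\alpha<1$, a sufficiently large repetition penalty protects every question, however large the condition number.
4. **A finite-horizon bound** (Proposition 5). For linear models with two traces per question, a bound within a constant factor holds after polynomially many epochs with constant step size.

## 2 Diversity Degradation: How Much Transfers

### 2.1 Preliminaries

There are $N$ training questions. Question $x$ has a finite set of traces, which produce $m\ge2$ distinct final answers. Exactly one answer is correct. The policy $\pi_\theta(y\mid x)$, with $\theta\in\mathbb R^d$, gives every trace positive probability. Write $q_x$ for its distribution over answers, $p_x$ for the probability of the correct answer, and
$$u_x=\log\frac{p_x}{1-p_x}.$$
Vector norms are Euclidean unless indicated.

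The base model is $\theta_1$. In epoch $t\geq1$ we draw a group of $n\ge2$ independent traces for each question and set
$$\theta_{t+1}=\theta_t+\eta_t\sum_x\frac1n\sum_{j=1}^n A_{x,j}\,\nabla\log\pi_{\theta_t}(y_{x,j}\mid x).\tag{1}$$

Suppose a group has rewards $r_j\in\{0,1\}$, of which $k$ equal one. A **reward-only rule** uses
$$A_j=h(k)\,(r_j-k/n),\qquad h:\{1,\dots,n-1\}\to[0,\infty),\quad h(1)>0,$$
with $A_j=0$ when $k\in\{0,n\}$. GRPO (Shao et al., 2024) has $h(k)=n/\sqrt{k(n-k)}$. The plain mean baseline has $h\equiv1$.

The **patience** of the rule is
$$b=n-\max\{k:h(k)>0\},$$
the smallest number of wrong samples that triggers an update. Both examples have $b=1$. Discarding nearly perfect groups increases $b$.

A question is **solved** once a correct trace has been sampled. It is **learned** if $p_x(\theta_t)\to1$ and **lost** if $p_x(\theta_t)\to0$. Sampling from the base model eventually solves every question.

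**Assumption 1 (Smoothness).** Each $\log\pi_\theta(y\mid x)$ is twice continuously differentiable, with gradient and Hessian bounded uniformly in $\theta$.

Define the kernel $K(\theta)_{xx'}=\langle\nabla u_x,\nabla u_{x'}\rangle$. It may change throughout training.

**Assumption 2 (Common ascent).** There is $\lambda>0$ such that $g^\top K(\theta)g\ge\lambda\|g\|^2$ for all $\theta$ and all entrywise nonnegative $g\in\mathbb R^N$.

This holds if, at each $\theta$, some unit direction increases every $u_x$ at rate at least $\sqrt\lambda$. It therefore covers log-linear policies whose features separate correct from wrong traces with a margin, even when $d<N$.

Let $v_-$ denote the entrywise negative part of $v$. The **interference** of the model is
$$\iota=\sup_\theta\ \sup_{g\ge0,\ g\ne0}\ \frac{\|(K(\theta)g)_-\|\,\|g\|}{g^\top K(\theta)g}.$$
It compares the harm done by an update with the progress made on the questions that drive it. It is finite under Assumptions 1 and 2, and zero if no two gradients are ever negatively correlated. If $K(\theta)$ always has condition number at most $\kappa$, then Lemma 6 gives
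$$\iota\le\iota_\kappa:=\frac{\kappa-1}{2\sqrt\kappa}.$$

### 2.2 Interference Bounds the Loss

**Theorem 1 (Upper bound).** *Suppose Assumptions 1 and 2 hold. Run (1) with a reward-only rule of patience $b$ and nonincreasing step sizes satisfying $\sum_t\eta_t=\infty$ and $\eta_t\log t\to0$. From any base model, almost surely every question is either learned or lost, and*
$$\#\{\text{lost}\}\ \le\ \frac{\iota^2}{b^2}\,\#\{\text{learned}\}.$$
*In particular, if $K(\theta)$ always has condition number at most $\kappa$, the limiting training accuracy of GRPO is at least*
$$\frac{4\kappa}{(\kappa+1)^2}=1-\Big(\frac{\kappa-1}{\kappa+1}\Big)^2.$$

Learned questions are almost surely solved, so the theorem also bounds the number never solved. It makes no coverage assumption on the base model beyond full support. If $\iota^2(N-1)<b^2$, every question is learned.

The proof compares two distances. Let $S$ and $L$ be the learned and lost sets. While the total update rate falls by a factor $e$, the learned questions supply about $\sqrt{|S|}/b$ units of movement in log-odds space, at most. Interference converts this into at most $\iota\sqrt{|S|}/b$ units of harm. Meanwhile every lost question must fall by one unit, or its own gradient would take over. That requires a distance of $\sqrt{|L|}$.

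### 2.3 One Shared Temperature Is the Worst Case

Fix $\kappa>1$ and $D>0$. The **temperature instance** has $N_e\geq1$ easy questions and $N_h\geq1$ hard questions, each with one correct and one wrong trace. Its parameters are $\theta=(\tau,(v_x)_x)$, initially zero, and
$$u_x=v_x+\big(D+\sqrt{\kappa-1}\,\tau\big)w_x,\qquad
w_x=\begin{cases}\ \ \,1/\sqrt{(\kappa+1)N_e},&x\text{ easy},\\[2pt]-\sqrt{\kappa/((\kappa+1)N_h)},&x\text{ hard}.\end{cases}$$

Thus $D$ measures the confidence of the base model, and $\tau$ rescales all base logits together. Since $\|w\|=1$, the kernel $K=I+(\kappa-1)ww^\top$ has condition number $\kappa$. Each question has its own parameter, so accuracy arbitrarily close to one is attainable.

**Theorem 2 (Lower bound).** *Run a reward-only rule of patience $b$ on the temperature instance, with $\eta_t=\eta t^{-\alpha}$, $\eta>0$ and $0\le\alpha<1$. Suppose*
$$N_h<(1-\alpha)^2\,\frac{\iota_\kappa^2}{b^2}\,N_e.$$
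*With probability tending to one as $D\to\infty$, every hard question is lost and is never solved.*

Every $\alpha\in(0,1)$ is allowed in Theorem 1. Taking $\alpha$ small shows that its constant cannot be improved, in terms of either $\iota$ or $\kappa$, for any reward-only rule.

## 3 Outcome-based Exploration

Call advantages **centered** if they sum to zero within each group.

### 3.1 Historical Exploration Does Not Improve This Worst Case

A *vanishing count bonus* gives a sample the bonus $\beta(\nu)$, where $\nu$ counts previous occurrences of its answer on that question and $\beta(\nu)\to0$ as $\nu\to\infty$. The UCB-Mean bonus of Song et al. is such a bonus with its group mean subtracted.

On the temperature instance, let $\bar u_t$ be the average log-odds of the easy questions at $\theta_t$. Let $\sigma$ be the first epoch in which a hard question is solved.

**Theorem 3 (Limits of centered bonuses).** *On the temperature instance:*

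*(a) Theorem 2 holds with $b=1$ for any rule with $h>0$ plus a centered vanishing count bonus.*

*(b) Let $\gamma>0$ satisfy $N_h<\gamma^2\iota_\kappa^2N_e$, and fix $C_0$. Every algorithm of the form (1) with centered advantages, which may depend arbitrarily on the history, satisfies*
$$\Pr\big(\sigma<\infty,\ \bar u_\sigma\ge\gamma\log\sigma-C_0\big)\le Ce^{-c_0D}.$$
*The constants $C,c_0>0$ do not depend on $D$ or on the algorithm.*

Part (b) is a trade-off. For large $D$, any such algorithm that keeps its odds of error on the easy questions below a fixed multiple of $t^{-\gamma}$ is unlikely ever to solve a hard one.

### 3.2 Batch Exploration Removes the Loss above a Threshold

Let $a_j$ be the answer of sample $j$. Batch exploration (Song et al., 2025) uses
$$A_j=h(k)(r_j-k/n)+cB_j,\qquad B_j=-\frac1n\sum_{l\ne j}\mathbf 1\{a_l=a_j\}.\tag{2}$$
For $n\ge3$, its *centered version* replaces $B_j$ by $\frac n{n-2}(B_j-\bar B)$, where $\bar B$ is the group mean. The two versions have the same expected update.

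**Assumption 3 (Answer-level rank).** Consider the $N(m-1)$ functions $z_{x,a}=\log(q_x(a)/p_x)$, where $a$ is a wrong answer. The Gram matrix of their gradients has smallest eigenvalue bounded away from zero, uniformly in $\theta$.

This asks for $N(m-1)$ independent directions, however many traces there are. Define
$$\bar h(p)=\mathbb E\,h\big(1+\mathrm{Bin}(n-2,p)\big).$$

**Theorem 4 (Exploration threshold).** *Let $\eta_t=\eta t^{-\alpha}$ with $\eta>0$ and $2/3<\alpha<1$.*

*(a) Suppose Assumptions 1 and 3 hold and $c>h(n-1)$. From any base model, under either version of (2), $\theta_t$ converges almost surely to a finite limit. At the limit, the wrong answers to each question are equally likely, and its success probability $p\in(1/m,1)$ satisfies*
$$\bar h(p)=c\,\frac{mp-1}{m-1}.\tag{3}$$
*Every answer to every question is sampled infinitely often.*

*(b) Suppose $n\ge3$ and $0<c\le\min_kh(k)$. For every $\kappa>1$ there are $N_e,N_h\ge1$ such that, with probability tending to one as $D\to\infty$, the centered version never solves a hard question of the temperature instance.*

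There are three useful cases.

- **Mean baseline.** For $h\equiv1$, the threshold of the centered version is exactly $c=1$. Above it, every question converges to accuracy $\frac1m+\frac1c(1-\frac1m)$, which approaches one as $c\downarrow1$.
- **GRPO.** It suffices that $c>n/\sqrt{n-1}$, about $3.02$ for $n=8$. The centered version can fail for every $c\le2$. Song et al. use the uncentered bonus with $c=0.1$ or $0.2$.
- **Patient rules.** If $b\ge2$, then $h(n-1)=0$ and every $c>0$ works. By (3), the limiting accuracy approaches one as $c\downarrow0$.

The threshold is the point at which a missing wrong answer becomes advantageous on a perfectly learned question. Above it, training has no incentive to eliminate any answer. Keeping wrong answers available on solved questions thereby protects correct answers on unsolved ones.

## 4 Additional Analysis

Theorem 1 is asymptotic. With a fixed kernel, a similar bound holds at a polynomial horizon for any constant step size.

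**Proposition 5 (Finite horizon).** *Suppose each question has two traces, $u$ is affine in $\theta$, Assumption 2 holds, and $|u_x(\theta_1)|\le D$ for all $x$. Run a reward-only rule of patience $b$ with constant step $\eta$. For $\varepsilon,\delta\in(0,1)$, put*
$$T_0=\frac{2^nN}{\delta}\exp\big(D+\eta\|K\|_{\rm op}\max h\big),$$
*and fix $T\ge T_0^{1/\varepsilon}$. With probability at least $1-2\delta$, after $T$ epochs,*
$$\#\{\text{unsolved}\}\le4\iota^2\Big(\frac{1/b+\varepsilon}{1-\varepsilon}\Big)^2\,\#\{\text{solved}\}.$$

For fixed $n$, $\varepsilon$ and $\eta\|K\|_{\rm op}\max h$, the horizon is polynomial in $N/\delta$ and the base odds $e^D$.

## 5 Related Work

### 5.1 Interference and Lost Questions

Schaul et al. (2019) identified winner-take-all dynamics caused by interference and on-policy sampling. Nguyen et al. (2025) measured negative interference in LLM training and proposed concentrating updates on harder questions. Barakat et al. (2026) analyzed gradient conflict between pass@$k$ and pass@1. Huang et al. (2026) studied coverage collapse and reference resets.

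The closest work is *Solvable Yet Lost* (arXiv:2612.42525). It proves permanent loss in explicit shared-parameter models, including loss of a positive fraction of many prompts. In its two-prompt example, using only groups with one success removes the loss. Permanent loss and the benefit of such filtering are therefore already known. Our contribution is the sharp bound over all models with a given interference or condition number, including its dependence on $b$.

### 5.2 Global Convergence of Policy Gradient

Global convergence is known for tabular softmax policies (Mei et al., 2020, 2024) and for linear bandit policies under feature-ordering conditions (Lin et al., 2025). Ge et al. (2026) analyze GRPO under an orthogonality assumption across prompts. Mousavi-Hosseini and Erdogdu (2026) give guarantees under a margin condition that depend on the base model's likelihoods. Agazzi and Lu (2021) treat entropy-regularized policies in a mean-field limit. Theorems 1 and 4 allow sampling noise, negative interference and a changing kernel together.

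### 5.3 Techniques

Comparing a smoothed margin with distance travelled is an idea from the implicit-bias literature (Soudry et al., 2018; Lyu and Li, 2020). The constant $\iota_\kappa$ comes from the Kantorovich inequality. Gao et al. (2026) compute expected updates for group-dependent rewards, including the effect of centering. With $h\equiv1$ and $c=1$, the batch objective is the Brier score up to an affine change; Fan (2026) studies Brier-based objectives for reasoning.

The last step of Theorem 4 follows the Łojasiewicz method for stochastic gradients (Tadić, 2015). Such arguments usually assume bounded iterates, whereas escape to infinity is the failure we must exclude. A one-sided inequality at the boundary of the answer simplex lets us do so.

## 6 Conclusion and Discussion

Under our assumptions, the worst-case ratio of lost to learned questions is exactly $(\iota/b)^2$, and sufficiently strong batch exploration reduces the loss to zero.

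The assumptions are uniform in $\theta$, and we have not verified them for transformers. We omit KL regularization, answer masking and adaptive optimizers, and all results concern the training set. Theorems 1 and 4 give no finite-time rates. The lower bounds use two answers and a confident base model, so they are compatible with historical exploration helping on other instances.

## A Theoretical Results

Throughout, $C$ and $c_0$ are positive constants that may change between lines. They may depend on the model and the algorithm, but not on time. We write $\mathbb E_t$ for expectation given the history before epoch $t$, and $\Delta\psi=\psi(\theta_{t+1})-\psi(\theta_t)$.

### A.1 Problem Setup: Expected Updates

For a nonempty set $E$ of traces,
$$\nabla\log\pi(E)=\mathbb E[\nabla\log\pi\mid E],\qquad \nabla^2\log\pi(E)=\mathbb E[\nabla^2\log\pi\mid E]+\mathrm{Cov}(\nabla\log\pi\mid E).$$
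Under Assumption 1, the functions $\log q_x(a)$, $\log(1-p_x)$ and $u_x$ therefore have bounded gradients and Hessians.

Given $k$ correct samples, the expected contribution of question $x$ to the sum in (1), under a reward-only rule, is
$$\frac{h(k)}n\Big[k\frac{n-k}n\nabla\log p_x-(n-k)\frac kn\nabla\log(1-p_x)\Big]=h(k)\frac{k(n-k)}{n^2}\nabla u_x.$$
Use $\binom nk k(n-k)=n(n-1)\binom{n-2}{k-1}$ to average over $k$. The result is $g(p_x)\nabla u_x=\nabla[\Phi(p_x)]$, where
$$g(p)=\frac{n-1}n\,p(1-p)\bar h(p),\qquad \Phi(p)=\frac{n-1}n\int_0^p\bar h.\tag{4}$$

Since $h(1)>0$, $h(n-b)>0$, and $h$ vanishes above $n-b$, we have
$$g(p)=p(1-p)^b\omega(p)$$
for a polynomial $\omega$ that is strictly positive on $[0,1]$. Consequently,
$$\Phi(p)\sim g(p)\quad(p\to0),\qquad \Phi(1)-\Phi(p)\sim g(p)/b\quad(p\to1).\tag{5}$$

### A.2 Lower Bounds: Proofs of Theorems 2 and 3

Constants in this subsection do not depend on $D$.

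**A conserved quantity.** With two traces, $\nabla\log\pi(y\mid x)=(r-p_x)\nabla u_x$. For centered advantages, an epoch therefore gives
$$\Delta u=\eta_tKX,\qquad X_x=\frac1n\sum_jA_{x,j}r_{x,j}.$$
Before epoch $\sigma$, we have $X_x=0$ on every hard question. Writing $\Sigma=\sum_{x\text{ easy}}X_x$, we obtain
$$\Delta\bar u=\eta_t\frac{2\kappa}{(\kappa+1)N_e}\Sigma,\qquad \Delta u_x=-\eta_t\frac{(\kappa-1)\sqrt\kappa}{(\kappa+1)\sqrt{N_eN_h}}\Sigma\quad(x\text{ hard}).$$

Set $\rho=\iota_\kappa\sqrt{N_e/N_h}$. For hard $x$, the quantity $u_x+\rho\bar u$ is conserved. Its initial value is
$$-D\,\frac{\sqrt\kappa-\iota_\kappa}{\sqrt{(\kappa+1)N_h}}=-c_0D.$$
Hence
$$p_x(\theta_t)\le\exp(-c_0D-\rho\bar u_t)\qquad(x\text{ hard},\ t\le\sigma).\tag{6}$$

**Proof of Theorem 3(b).** By (6) and a union bound within epoch $t$,
$$\Pr(\sigma=t,\ \bar u_t\ge\gamma\log t-C_0)\le nN_h\,e^{\rho C_0-c_0D}\,t^{-\gamma\rho}.$$
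The hypothesis says $\gamma\rho>1$. Sum over $t$. ∎

**Proof of Theorem 2.** Choose $\gamma$ with $1/\rho<\gamma<(1-\alpha)/b$. For a reward-only rule, $X\ge0$. The easy block of $K$ has positive entries and diagonal at least one. Thus each easy log-odds starts positive and is nondecreasing up to time $\sigma$.

Fix an easy question $x$, and let $E_t=\{t\le\sigma,\ u_x(\theta_t)\le\gamma\log t\}$. On $E_t$, all earlier epochs have $0\le u_x\le\gamma\log t$. In any epoch with this property, the conditional probability of exactly $b$ wrong samples is at least $c_0t^{-\gamma b}$. Each such group raises $u_x$ by at least $c_0t^{-\alpha}$, so $E_t$ permits at most $Ct^\alpha\log t$ of them.

Since $1-\gamma b>\alpha$, comparison with a binomial variable and a Chernoff bound give, for large $t$,
$$\Pr(E_t)\le\Pr\big(\mathrm{Bin}(t-1,c_0t^{-\gamma b})\le Ct^\alpha\log t\big)\le\exp(-c_0t^{1-\gamma b}).$$
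These bounds are summable. For each $\varepsilon>0$ there is therefore $C_0$, independent of $D$, such that with probability at least $1-\varepsilon$,
$$\bar u_t\ge\gamma\log t-C_0\quad\text{for every finite }t\le\sigma.$$
By Theorem 3(b), this event and $\sigma=\infty$ hold together with probability at least $1-\varepsilon-Ce^{-c_0D}$. In that case (6) gives $p_x\to0$ for every hard $x$. Let $D\to\infty$ and then $\varepsilon\to0$. ∎

**Proof of Theorem 3(a).** Let $\nu_+$ and $\nu_-$ be the counts of the correct and wrong answers. A group containing both gives
$$X_x=\frac{k(n-k)}{n^2}\big(h(k)+\beta(\nu_+)-\beta(\nu_-)\big),$$
and other groups give zero. Each mixed group increases both counts. Apart from a deterministically bounded number of mixed groups per question, the last factor is therefore at least $\frac12\min h$.

The exceptional groups lower any easy log-odds by at most $C$ in total. On $E_t$, all earlier epochs thus have $-C\le u_x\le\gamma\log t+C$. The preceding proof applies with $b=1$ and different constants. ∎

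### A.3 Upper Bound: Proof of Theorem 1

Write $g_x=g(p_x)$, and let $g$ also denote the vector $(g_x)_x$. Put
$$W=\sum_xg_x,\qquad F=\sum_x\Phi(p_x).$$
By (4) and Assumptions 1 and 2,
$$\mathbb E_t\Delta\theta=\eta_t\nabla F,\qquad c_0W^2\le\|\nabla F\|^2=g^\top Kg\le CW^2.\tag{7}$$
The factorization of $g(p)$ shows that each $\log g_x$ has bounded gradient and Hessian, and so does $\log W$. The gradients and Hessians of $F$ and $W$ are thus bounded by $CW$, and $W$ changes by a factor $e^{O(\eta_t)}$ along a step.

Question $x$ contributes a nonzero update only if its group has at least one correct and at least $b$ wrong samples. This has probability at most $Cg_x$. Hence
$$\|\Delta\theta\|\le C\eta_t,\qquad \mathbb E_t\|\Delta\theta\|^2\le C\eta_t^2W.$$
If the gradient and Hessian of $\psi$ are bounded by $M$ within one step of $\theta_t$, Taylor's theorem gives
$$|\Delta\psi|\le CM\eta_t,\qquad \mathbb E_t(\Delta\psi)^2\le CM^2\eta_t^2W,\qquad \big|\mathbb E_t\Delta\psi-\eta_t\langle\nabla\psi,\nabla F\rangle\big|\le CM\eta_t^2W.\tag{8}$$

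**Step 1: Every question is learned or lost.** Apply (8) to $F$ with $M=CW$. For large $t$, it gives $\mathbb E_t\Delta F\ge c_0\eta_tW^2$. Since $F$ is bounded, $\mathbb E\sum_t\eta_tW_t^2<\infty$.

Applied to $W$, (8) bounds both the absolute drift and the conditional variance by $C\eta_tW^2$. Thus $W_t$ converges almost surely. Its limit is zero because $\sum_t\eta_t=\infty$.

It follows that $|u_x|\to\infty$ for every $x$. The increments of $u_x$ are bounded, so $u_x\to+\infty$ or $u_x\to-\infty$.

**Step 2: The remaining objective gap is comparable to $W$.** Fix a partition $(S,L)$ of the questions. Let $\Omega$ be the event that $S$ is learned and $L$ is lost. Define
$$G=|S|\Phi(1)-F=\sum_{x\in S}\big(\Phi(1)-\Phi(p_x)\big)-\sum_{x\in L}\Phi(p_x),\qquad R=G/W.$$
The two sums could cancel. We show that, almost surely on $\Omega$, $R$ is eventually bounded below by a positive constant.

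Let $U$ be the region where $p_x\ge1/2$ on $S$ and $p_x\le1/2$ on $L$. On $\Omega$, the iterates eventually stay in $U$. By (5), $|G|\le CW$ on $U$ and within one step of it. Thus $R$ has bounded gradient and Hessian there. By (7),
$$\langle\nabla R,\nabla F\rangle=-\frac{\|\nabla F\|^2}{W}-R\,\langle\nabla\log W,\nabla F\rangle\le-(c_0-C|R|)W.$$
Choose $\delta\in(0,1)$ small enough that this is at most $-c_0W$ when $|R|\le2\delta$, with a smaller $c_0$. Require also that $H:=3\delta W-G$ satisfies
$$\langle\nabla H,\nabla F\rangle=\|\nabla F\|^2+3\delta\langle\nabla W,\nabla F\rangle\ge c_0W^2.\tag{9}$$

Fix a large $t$ and put $\nu=c_1/\eta_t$, where $c_1>0$ is a small constant. Suppose $s\ge t$, $\theta_s\in U$ and $\delta\le R_s\le2\delta$. Since $\eta_s\le\eta_t$, we have $|\nu\Delta R|\le1$, and (8) gives
$$\mathbb E_se^{\nu\Delta R}\le1+\nu\,\mathbb E_s\Delta R+\nu^2\mathbb E_s(\Delta R)^2\le1+\nu\eta_sW(-c_0+Cc_1)\le1.$$

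Consider the event that $R_t\in[\delta,3\delta/2]$ and that the process then reaches $R>2\delta$ without leaving $U\cap\{R\ge\delta\}$. By optional stopping, it has probability at most $\exp(-c_1\delta/(2\eta_t))$. This is summable because $\eta_t\log t\to0$, so only finitely many of these events occur.

The increments of $R$ tend to zero in $U$, so every late passage from $R<\delta$ to $R>2\delta$ within $U$ produces one of these events. Almost surely on $\Omega$, therefore, either $R\le2\delta$ eventually or $R\ge\delta$ eventually.

On $U\cap\{R\le2\delta\}$, we have $\delta W\le H\le CW$. For large $t$, the function $\log H$ has bounded gradient and Hessian within one step of this region. By (8) and (9),
$$\mathbb E_t\Delta\log H\ge(c_0\eta_t-C\eta_t^2)W\ge0.$$
In the first alternative, however, $\log H\to-\infty$ because $W\to0$. Lemma 7 excludes this. Hence, almost surely on $\Omega$,
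$$G\ge\delta W\quad\text{for all large }t.\tag{10}$$
If $S$ is empty then $G<0$, so in that case $\Omega$ is null.

**Step 3: Counting the lost questions.** Suppose $S$ is nonempty and $\sqrt{|L|}>\iota\sqrt{|S|}/b$. Choose $\varepsilon>0$ and $\zeta$ with
$$(1+\varepsilon)\,\iota\sqrt{|S|}/b<\zeta<\sqrt{|L|}.$$
By (5), (10) and Cauchy–Schwarz, almost surely on $\Omega$ the iterates eventually stay in
$$V=U\cap\Big\{\delta W\le G\le\frac{1+\varepsilon}b\sqrt{|S|}\,\|g\|\Big\}.$$
Consider the potential
$$\Psi=\frac1{\sqrt{|L|}}\sum_{x\in L}u_x-\zeta\log G.$$
On $V$, the definition of $\iota$ gives
$$\begin{aligned}
\langle\nabla\Psi,\nabla F\rangle
&=\frac1{\sqrt{|L|}}\sum_{x\in L}(Kg)_x+\zeta\,\frac{g^\top Kg}{G}\\
&\ge-\|(Kg)_-\|+\frac{\zeta b}{(1+\varepsilon)\sqrt{|S|}}\,\frac{g^\top Kg}{\|g\|}\\
&\ge\Big(\frac{\zeta b}{(1+\varepsilon)\sqrt{|S|}}-\iota\Big)\frac{g^\top Kg}{\|g\|}\ \ge\ c_0W.
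\end{aligned}$$
Because $G\ge\delta W$, the gradient and Hessian of $\Psi$ are bounded within one step of $V$ for large $t$. By (8), $\Psi$ then has bounded increments and nonnegative drift on $V$.

On the other hand, for $x\in L$ and $\theta\in V$,
$$e^{u_x}\le2p_x\le Cg_x\le CG.$$
Thus $\Psi\le(\sqrt{|L|}-\zeta)\log G+C$, which tends to $-\infty$ on $\Omega$. Lemma 7 gives $\Pr(\Omega)=0$.

There are finitely many partitions, so almost surely $|L|\le(\iota/b)^2|S|$. The limiting accuracy is $|S|/N\ge b^2/(b^2+\iota^2)$. For $b=1$, Lemma 6 gives the bound $4\kappa/(\kappa+1)^2$. ∎

### A.4 Batch Exploration: Proof of Theorem 4

**Step 1: The objective.** Let $s_j=\nabla\log\pi(y_j\mid x)$. Independence of the samples gives
$$\mathbb E\Big[\frac1n\sum_jB_js_j\Big]=-\frac{n-1}{2n}\nabla\|q_x\|^2,\qquad \mathbb E\Big[\frac{\bar B}n\sum_js_j\Big]=\frac1n\nabla\mathbb E\bar B=-\frac{n-1}{n^2}\nabla\|q_x\|^2.$$
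Centering multiplies the expected bonus update by $(n-2)/n$, which our normalization cancels. Both versions therefore satisfy $\Delta\theta=\eta_t(\nabla F+e_t)$, where $e_t$ is a bounded martingale difference and now
$$F=\sum_xf(q_x),\qquad f(q)=\Phi(q(\star))-\frac{c(n-1)}{2n}\|q\|^2.$$
Here $\star$ denotes the correct answer. The function $f$ is a polynomial.

Define
$$\xi_a(q)=q(a)\Big(\partial_af(q)-\sum_{a'}q(a')\,\partial_{a'}f(q)\Big),$$
and let $\xi$ collect these values over all questions. Since $\sum_a\xi_a=0$ and $\sum_a\nabla q_x(a)=0$,
$$\nabla F=\sum_x\sum_{a\ne\star}\xi_a(q_x)\,\nabla z_{x,a}.$$
Assumption 3 therefore gives $\|\xi\|\le C\|\nabla F\|$.

The function $F$ and its first two derivatives are bounded, so
$$\Delta F=\eta_t\|\nabla F\|^2+\eta_t\langle\nabla F,e_t\rangle+O(\eta_t^2).\tag{11}$$
As $\sum_t\eta_t^2<\infty$, almost surely $\sum_t\eta_t\|\nabla F_t\|^2<\infty$ and $F_t$ has a limit $F_\infty$.

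The function $\|\xi\|^2$ has bounded Hessian and gradient of norm at most $C\|\nabla F\|$. Its absolute drifts and conditional variances are therefore summable, so it converges. Since $\sum_t\eta_t=\infty$, its limit is zero.

**Step 2: An inequality at the boundary.** Let $\bar q$ be any point of the closed simplex with $\xi(\bar q)=0$, and let $I$ be its support. The derivatives
$$\partial_af(\bar q)=\frac{n-1}n\Big(\bar h(\bar q(\star))\,\mathbf 1\{a=\star\}-c\,\bar q(a)\Big)$$
have a common value on $I$. If $I$ contains a wrong answer, this value is negative. If $I=\{\star\}$, it is negative because $c>h(n-1)=\bar h(1)$. Outside $I$, all the derivatives are nonnegative. Thus
$$\min_{a\notin I}\partial_af(\bar q)>\max_{a\in I}\partial_af(\bar q),\tag{12}$$
where the condition is vacuous if $\bar q$ has full support.

For $q$ near $\bar q$, let $q'$ be $q$ conditioned on $I$. By (12) and continuity, $f$ is nondecreasing along the segment from $q'$ to $q$. Also $\xi_a(q)\ge c_0q(a)$ for $a\notin I$. Therefore
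$$f(q)\ge f(q'),\qquad \|q-q'\|\le C\|\xi(q)\|.$$

The coordinates of $q'$ on $I$ are bounded below. So the gradient at $q'$ of the restriction of $f$ to this face has norm at most $C\|\xi(q')\|\le C\|\xi(q)\|$. Lemma 8, applied within the face, gives $\mu\in(1,2]$ with
$$f(\bar q)-f(q)\le f(\bar q)-f(q')\le C\|\xi(q)\|^\mu.$$
For a one-point face, the middle expression is zero.

All accumulation points of $(q_x(\theta_t))_x$ lie in the compact set $\{\xi=0,\ \sum_xf(q_x)=F_\infty\}$. Sum the last inequality over questions and take a finite cover of this set. For all large $t$,
$$F_\infty-F_t\le C\|\nabla F_t\|^\mu.\tag{13}$$
The constant $C$ and exponent $\mu\in(1,2]$ may depend on the sample path, here and in the bounds derived from (13).

**Step 3: The parameters converge.** Put $Q_t=\sum_{s\ge t}\eta_s\|\nabla F_s\|^2$. Let $\nu=c_1/\eta_t$, with $c_1$ a small deterministic constant. By Hoeffding's lemma,
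$$\exp\Big(-\nu\sum_{s=t}^{t'}\eta_s\big[\langle\nabla F_s,e_s\rangle+\tfrac12\|\nabla F_s\|^2\big]\Big)$$
is a supermartingale in $t'$. The probability that it ever exceeds $\exp(\nu t^{1-2\alpha})$ is at most $\exp(-c_0t^{1-\alpha})$. By Borel–Cantelli, almost surely for all large $t$,
$$\sum_{s\ge t}\eta_s\langle\nabla F_s,e_s\rangle\ge-\tfrac12Q_t-t^{1-2\alpha}.$$
Summing (11) and using (13) now gives
$$Q_t\le C\|\nabla F_t\|^\mu+Ct^{1-2\alpha}.$$
Some $s\in[t,2t)$ has $\|\nabla F_s\|^2\le Ct^{\alpha-1}Q_t$. As $Q_{2t}\le Q_s$,
$$Q_{2t}\le C(t^{\alpha-1}Q_t)^{\mu/2}+Ct^{1-2\alpha}.$$

Because $\alpha>2/3$ and $\mu>1$, we can choose $\zeta\in(1-\alpha,2\alpha-1)$ so close to $1-\alpha$ that $(\zeta+1-\alpha)\mu/2>\zeta$. Then $d_t=t^\zeta Q_t$ satisfies $d_{2t}\le o(1)(1+d_t)$, so it is bounded along powers of two. For such $t$, Cauchy–Schwarz gives
$$\sum_{t\le s<2t}\eta_s\|\nabla F_s\|\le C\sqrt{t^{1-\alpha}Q_t}\le Ct^{(1-\alpha-\zeta)/2}.$$
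These bounds are summable over powers of two. The martingale $\sum_t\eta_te_t$ also converges. Hence $\theta_t$ has a finite limit.

At that limit every answer has positive probability, so every answer is sampled infinitely often by conditional Borel–Cantelli. Moreover, $\xi=0$ forces all the derivatives $\partial_af$ to agree. The wrong answers are therefore equally likely, and
$$\bar h(p)-cp=-c\,\frac{1-p}{m-1}.$$
This is (3), and $\bar h(p)>0$ gives $p>1/m$. Part (a) follows.

**Step 4: Below the threshold.** With two answers, the centered version is the reward-only rule
$$\tilde h(k)=h(k)-c\,\frac{2k-n}{n-2}.$$
If $0<c\le\min h$, then $\tilde h\ge0$, with strict inequality for $k\le n-2$. Its patience is at most two. Part (b) follows from Theorem 2 by taking $N_h/N_e<(1-\alpha)^2\iota_\kappa^2/4$. ∎

### A.5 Finite Horizon: Proof of Proposition 5

As in Section A.2, $u(\theta_t)=u(\theta_1)+KY_t$, where $Y_1=0$ and each coordinate of $Y$ has increments in $[0,\eta\max h]$. Let $S$ and $L$ now be the solved and unsolved sets after $T$ epochs. For $t\le T$, the vector $Y_t$ is supported on $S$.

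Put $M=b^{-1}\log(2^nNT/\delta)$. When $u_x>M$, an update on $x$ has probability at most $2^ne^{-bM}$. With probability at least $1-\delta$, no such update occurs in the first $T$ epochs. On this event,
$$\Delta(Y^\top KY)=2\langle\Delta Y,u-u(\theta_1)\rangle+\Delta Y^\top K\,\Delta Y\le2M'\|\Delta Y\|_1,$$
where
$$M'=M+D+\eta\|K\|_{\rm op}\max h\le(1/b+\varepsilon)\log T.$$
Summing gives $Y_t^\top KY_t\le2M'\sqrt{|S|}\,\|Y_t\|$. By the definition of $\iota$,
$$\|(KY_t)_-\|\le2\iota M'\sqrt{|S|}\qquad(t\le T).\tag{14}$$

For each $x$, the process
$$\mathbf 1\{x\text{ is unsolved through epoch }t\}\prod_{s\le t}(1-p_x(\theta_s))^{-n}$$
is a martingale of mean one. Let $\Lambda=\log(N/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta$, every $x\in L$ satisfies
$$n\sum_{t\le T}\log(1+e^{u_x(\theta_t)})\le\Lambda.$$
By Jensen's inequality, the time average of $u_x$ is at most $\log(e^{\Lambda/(nT)}-1)\le\log(\Lambda/T)$, using $n\ge2$ and $T\ge\Lambda$. The time average of $-(KY_t)_x$ is thus at least
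$$\log(T/\Lambda)-D\ge(1-\varepsilon)\log T.$$
Averaging (14) over time yields $(1-\varepsilon)\sqrt{|L|}\le2\iota(1/b+\varepsilon)\sqrt{|S|}$. ∎

### A.6 Technical Lemmas

**Lemma 6 (Kantorovich).** *If $K$ is positive definite with condition number at most $\kappa$, and $g\ge0$ is nonzero, then $\|(Kg)_-\|\le\iota_\kappa\,g^\top Kg/\|g\|$.*

*Proof.* Rescale so that the eigenvalues lie in $[1,\kappa]$. Since $(\kappa I-K)(K-I)\succeq0$,
$$(\kappa+1)\,g^\top Kg\ge\|Kg\|^2+\kappa\|g\|^2\ge2\sqrt\kappa\,\|Kg\|\,\|g\|.$$
The angle between $g$ and $Kg$ therefore has tangent at most $\iota_\kappa$. The projection of $Kg$ onto $g$ is entrywise nonnegative and has length $g^\top Kg/\|g\|$. Its distance from $Kg$ is at least $\|(Kg)_-\|$ and at most $\iota_\kappa$ times that length. ∎

**Lemma 7.** *Suppose there is a deterministic time after which, whenever $\theta_t\in V$, the increment $\Delta\psi$ is bounded by a fixed constant and $\mathbb E_t\Delta\psi\ge0$. Then the event that $\theta_t$ eventually stays in $V$ and $\psi(\theta_t)\to-\infty$ has probability zero.*

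*Proof.* Sum the increments from a large deterministic time $t_0$ until the first exit from $V$. The result is a nondecreasing process plus a martingale with bounded increments. Almost surely, such a martingale either converges to a finite limit or has limit superior $+\infty$ (Durrett, 2019, Theorem 4.3.1). The sum therefore cannot tend to $-\infty$. Take a countable union over $t_0$. ∎

**Lemma 8 (Łojasiewicz, 1965).** *If $f$ is real analytic near a critical point $\bar z\in\mathbb R^k$, there are $C>0$ and $\mu\in(1,2]$ such that $|f(z)-f(\bar z)|\le C\|\nabla f(z)\|^\mu$ in a neighborhood of $\bar z$.*
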